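# ByGARS++ Converges Against Arbitrary Adaptive Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

The ByGARS++ algorithm of Regatti, Chen and Gupta weights each worker's gradient by a signed reputation score learned from auxiliary data. Its convergence theorem requires stationary multiplicative attacks, a strongly convex loss, separated timescales, and iterates that are assumed to be bounded. We remove all four requirements for smooth losses, provided that the server clips or normalizes messages and the ratio of the two stepsizes does not rise abruptly. The loss stays bounded almost surely whatever the workers send. One informative worker, who may itself be an attacker, suffices for convergence while all others collude adaptively. For time-varying multiplicative attacks, we identify a series whose divergence is sufficient for convergence and, in general, necessary. With suitable stepsizes, the same recursion finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ rounds using $O(\varepsilon^{-4})$ stochastic gradients. Both exponents are optimal even without attackers.

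## 1 Introduction

In distributed training, a server updates a model using gradients from workers that it cannot inspect. When most workers may be Byzantine, the server needs an outside reference, usually a small auxiliary dataset. ByGARS++ [1] uses this reference cheaply. For each worker it keeps a moving average of the inner products between that worker's messages and the auxiliary gradients, and uses the average as an aggregation weight. Weights can be negative, so a worker who reverses its gradients is still useful.

Theorem 2 of [1] proves almost sure convergence when *every* attacker multiplies a correct stochastic gradient by i.i.d. scalar noise. This excludes collusion. It also excludes the most natural attack on a reputation system, which is to earn a high score and then exploit it. Moreover, the theorem assumes bounded iterates, although driving the iterates to infinity is one of the things an attacker might try.

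We show that the recursion already defends against these attacks. To first order, any expected increase in the loss that a worker causes is matched by a decrease in its suitably scaled squared score. The loss plus the scaled squared scores is therefore almost a supermartingale under every attack. Table 1 summarizes the consequences.

**Table 1.** Guarantees for ByGARS++, with parameter stepsize $\gamma_t$ and score stepsize $\alpha_t$.

| | Theorem 2 of [1] | This paper |
|---|---|---|
| Attackers | all i.i.d. multiplicative | arbitrary, adaptive, colluding |
| Useful signal | one fixed nonzero multiplier | multiplier may vanish or change sign infinitely often |
| Loss | strongly convex | smooth, possibly non-convex |
| Stability | assumed | proved |
| Ratio $\gamma_t/\alpha_t$ | tends to $0$ | any limit, no abrupt rise |
| Messages | used as received | clipped or normalized |
| Rate | none | optimal in $\varepsilon$ |

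**Our Contributions:**

1. We prove stability with no assumption on any worker (Theorem 1).
2. We prove almost sure convergence under arbitrary adaptive attacks, including last-iterate stationarity for non-convex losses. No worker needs to be honest (Theorem 2).
3. We show that our criterion for time-varying multiplicative attacks is exact (Theorem 3).
4. We give dimension-free rates with optimal dependence on the accuracy (Theorem 4 and Corollary 2).
5. We show that the conditions on the messages and on the stepsize ratio cannot be dropped (Section 6). In the attack model of [1], we prove stability without either condition (Appendix D).

## 2 Related Work

**Byzantine SGD with an honest majority:** Blanchard et al. [2] aggregate gradients robustly in each round. Alistarh et al. [3] and Karimireddy et al. [4] use the workers' histories, and Dorfman et al. [5] allow the attackers' identities to change. Ganesh et al. [6] prove stability and almost sure convergence for adversarial mean estimation. Paul et al. [7] do so for non-convex optimization, asynchronously and without auxiliary data, under a condition that forces the attackers to be a minority.

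**Byzantine SGD without an honest majority:** Xie et al. [8] and Cao et al. [9] score messages against server data. Liu et al. [10] obtain dimension-free error radii for strongly convex losses. The closest recent work is by Molodtsov et al. [11]. Their AutoBant method minimizes an auxiliary loss over the simplex of weights in each round, and has an $O(T^{-1/2})$ non-convex rate up to an error floor. These results need an honest worker and give convergence to a neighborhood. Park and Lee [12] learn weights that exploit attackers in signSGD. We know of no earlier almost sure convergence theorem that allows both arbitrary adaptive attackers and the absence of any honest worker.

**Techniques:** Adding a squared adaptive gain to a Lyapunov function to cancel a cross term is classical in adaptive control [13]. The decay of the scores corresponds to the leakage term of [14], and our condition (E) is a form of persistent excitation. Related potentials occur in online learning of stepsizes [15, 16]. We also use the Robbins–Siegmund theorem [17], a crossing argument in the style of [18], and a standard inequality for normalized gradients (compare [19]).

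## 3 Problem setup

A server and $m$ workers minimize $F:\mathbb R^d\to\mathbb R$ from a fixed point $w_0$. Write
$$\nabla_t=\nabla F(w_t),\qquad D_t=\|\nabla_t\|^2,\qquad f_t=F(w_t)-\inf F,\qquad \Delta=f_0 .$$
In round $t$, worker $i$ sends $z_{t,i}\in\mathbb R^d$. The server then draws an auxiliary stochastic gradient $g_t$ at $w_t$.

Let $\mathcal F_t$ contain everything that happened before round $t$, and let $\mathcal G_t$ also contain the messages of round $t$. Thus $\mathcal F_t\subset\mathcal G_t\subset\mathcal F_{t+1}$. Attackers may know $F$, the scores, all past auxiliary samples, and the other workers' current messages. Only the current auxiliary sample and future randomness are hidden from them.

## 4 Algorithm

The server converts each message into a vector $h_{t,i}$ with $\|h_{t,i}\|\le B_t$. It either **clips**, setting $h_{t,i}=z_{t,i}\min\{1,B_t/\|z_{t,i}\|\}$, or **normalizes**, setting $h_{t,i}=z_{t,i}/\|z_{t,i}\|$ and $B_t=1$. Zero messages stay zero. Normalization appears in the experiments of [1], though not in its analysis.

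Let $H_t$ be the matrix with rows $h_{t,i}^T$, so that $\|H_t\|_F^2\le M_t:=mB_t^2$. Starting from $q_0=0\in\mathbb R^m$, ByGARS++ performs
$$w_{t+1}=w_t-\gamma_tH_t^Tq_t,\qquad q_{t+1}=(1-\alpha_t)q_t+\alpha_ty_t,\qquad y_t:=H_tg_t. \tag{1}$$

For any sequence $(x_t)$, define its moving average by
$$\bar x_0=0,\qquad \bar x_{t+1}=(1-\alpha_t)\bar x_t+\alpha_tx_t .$$
In this notation $q_t=\bar y_t$. We also set
$$r_t=\gamma_t/\alpha_t,\qquad K_t=\tfrac12r_t\|q_t\|^2,\qquad V_t=f_t+K_t .$$
To first order, and for constant $r_t$, a round changes $f_t$ by $-\gamma_t\langle q_t,H_t\nabla_t\rangle$ and changes $K_t$ by $\gamma_t\langle q_t,H_tg_t\rangle-\gamma_t\|q_t\|^2$. The two terms that the attackers control cancel in expectation.

Finally, define $a_t$ and the *effective multipliers* $\boldsymbol\kappa_t\in\mathbb R^m$ by
$$a_t=\mathbb E[H_t\nabla_t\mid\mathcal F_t]=D_t\boldsymbol\kappa_t .$$
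When $\nabla_t=0$, any value of $\boldsymbol\kappa_t$ is allowed. This definition places no restriction on the attack. In the model of [1], $\boldsymbol\kappa_t$ is the constant vector of mean multipliers.

## 5 Convergence of ByGARS++

**Assumption 1.** $F$ is bounded below and $\nabla F$ is $L$-Lipschitz.

This implies $D_t\le2Lf_t$. The corresponding assumption in [1] asks for strong convexity and a bounded, locally Lipschitz gradient, which cannot hold together on all of $\mathbb R^d$.

**Assumption 2.** $\mathbb E[g_t\mid\mathcal G_t]=\nabla_t$ and $\mathbb E[g_tg_t^T\mid\mathcal G_t]\preceq(\nu^2+2Lf_t)I$.

The second condition holds whenever $g_t$ has conditional variance at most $\nu^2$ in each direction. Its total variance may be as large as $d\nu^2$.

**Assumption 3.** The sequences $\alpha_t\in(0,1]$, $\gamma_t>0$ and $B_t>0$ are deterministic, $B_t$ is nondecreasing, and
$$\sum\alpha_t=\sum\gamma_t=\infty,\qquad\sum\alpha_t\gamma_tB_t^2<\infty .$$
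Moreover, for all $t$ from some $t_0$ on,
$$\alpha_t\le\tfrac12,\qquad 2LM_t\gamma_t\le1,\qquad(1-\alpha_t)r_{t+1}\le r_t. \tag{2}$$

Every schedule allowed in [1] with $\alpha_t\le1$ and an eventually nonincreasing ratio satisfies Assumption 3, both for constant $B_t$ and for $B_t\to\infty$ slowly enough. This includes the schedules in the experiments of [1]. The assumption also permits $r_t\to\infty$, and it does not require either stepsize to be square summable.

**Theorem 1 (stability).** *Under Assumptions 1–3, whatever the workers send, almost surely $V_t$ converges to a finite limit and*
$$\sum_t\gamma_t\|q_t\|^2<\infty,\qquad\sum_t\gamma_t\|\bar a_t\|^2<\infty. \tag{3}$$
*In particular, $F(w_t)$ and $\nabla_t$ are bounded, and so is $w_t$ if $F$ is coercive.*

The proof is in Appendix A. Convergence also requires the messages to carry some information, since the workers could all send zero. We give two conditions, each evaluated along a sample path.

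- **(P)** There are a unit vector $u\in\mathbb R^m$, numbers $\delta_t\to0$, and a nondecreasing function $\psi\ge0$ that is positive on $(0,\infty)$, such that $\langle u,a_t\rangle\ge\psi(\|\nabla_t\|)-\delta_t$ for all $t$.
- **(E)** $\sup_tr_tB_t^2<\infty$ and $\sum_t\gamma_t\|\bar{\boldsymbol\kappa}_t\|^2=\infty$.

Condition (P) says that some fixed signed combination of the messages, unknown to the server, correlates with the gradient. Condition (E) lets the useful workers and their signs change over time.

**Theorem 2 (main result).** *Under Assumptions 1–3, the following statements hold almost surely.*

*(i) If (P) or (E) holds, then along some subsequence $\nabla_t\to0$ and $F(w_t)\to\limsup_sF(w_s)$. If in addition $F$ is convex with a unique minimizer $w_*$, then the whole sequence $w_t$ converges to $w_*$.*

*(ii) If (P) holds with $\delta_t=0$, $B_t$ is constant, and $r_t$ is bounded or eventually nondecreasing, then $\nabla F(w_t)\to0$. No convexity is needed.*

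The next corollary imposes the multiplicative model of [1] on just one worker.

**Corollary 1.** *Let Assumptions 1–3 hold, with clipping at $B_t\to\infty$. Suppose one worker $i$ satisfies*
$$\mathbb E[z_{t,i}\mid\mathcal F_t]=\kappa_i\nabla_t,\qquad\mathbb E[\|z_{t,i}\|^2\mid\mathcal F_t]\le C(1+f_t)$$
*for constants $\kappa_i\ne0$ and $C$. Then (P) holds almost surely, whatever the other workers do. In particular, $w_t\to w_*$ almost surely if $F$ is strongly convex. If instead $\|z_{t,i}\|\le B$ and the server clips at the constant level $B$, then (P) holds with $\delta_t=0$.*

*Proof.* Clipping moves a vector $z$ by at most $\|z\|^2/B_t$. Hence
$$\operatorname{sign}(\kappa_i)\,a_{t,i}\ge|\kappa_i|\,\|\nabla_t\|^2-C(1+f_t)\|\nabla_t\|/B_t .$$
The last term tends to zero by Theorem 1. It is absent if worker $i$ is never clipped. ∎

The series in (E) marks the exact boundary of what the algorithm can overcome.

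**Theorem 3 (exactness).** *Let Assumptions 1 and 3 hold with $t_0=0$, $r_t$ nonincreasing, and $\sup_tr_tB_t^2<\infty$. Fix a bounded sequence $(\boldsymbol\kappa_t)$. Suppose that $z_{t,i}=\kappa_{t,i}\nabla_t$, that $g_t=\nabla_t$, and that the server clips. For all sufficiently small $\Delta$, no message is altered by clipping, and*
$$\sum_t\gamma_t\|\bar{\boldsymbol\kappa}_t\|^2<\infty\quad\Longrightarrow\quad\inf_tf_t\ge\Delta-C\Delta^2,$$
*where $C$ does not depend on $\Delta$. Consequently, for strongly convex $F$ and every $w_0\ne w_*$ close enough to $w_*$,*
$$w_t\to w_*\quad\Longleftrightarrow\quad\sum_t\gamma_t\|\bar{\boldsymbol\kappa}_t\|^2=\infty .$$

For finite-time bounds we reverse the timescales of [1], making the scores the slow variable.

**Theorem 4 (finite time).** *Let Assumptions 1 and 2 hold and let $T\ge2$. Take $B_t=B$, $\alpha_t=1/T$ and $\gamma_t=1/(2LmB^2)$, and put $U=\nu^2+2L\Delta$. Whatever the workers send,*
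$$\mathbb E\Big\|\frac1T\sum_{t<T}a_t\Big\|^2\le\frac{40\,mB^2U}{T}.$$

**Corollary 2.** *In the setting of Theorem 4, suppose that each worker $i$ in an unknown set $J$ of size $k\ge1$ satisfies $\mathbb E[z_{t,i}\mid\mathcal F_t]=\kappa_i\nabla_t$, with unknown $\kappa_i\neq0$. The other workers are arbitrary.*

*(a) If $\|z_{t,i}\|\le B$ for $i\in J$ and the server clips, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|^2\le B\sqrt{\frac{40\,mU}{T\sum_{i\in J}\kappa_i^2}} .$$

*(b) If mini-batches of size $b$ give $\mathbb E\|z_{t,i}/\kappa_i-\nabla_t\|^2\le\sigma^2/b$ for $i\in J$, and the server normalizes, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_t\|\le\frac{2\sigma}{\sqrt b}+\sqrt{\frac{40\,mU}{kT}} .$$

*(c) Let $F$ be $\mu$-strongly convex, and let the hypotheses of (b) hold from every starting point. Suppose auxiliary batches of size $b$ replace $\nu^2$ by $\nu^2/b$. Run stages $j=1,2,\dots$ with $T=\lceil640\,mL/(k\mu)\rceil$ and $b=4^j$. Stage $j$ starts with zero scores at $w^{(j-1)}$, where $w^{(0)}=w_0$, and outputs one of its first $T$ iterates uniformly at random as $w^{(j)}$. Then*
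$$\mathbb E\|w^{(j)}-w_*\|\le2^{-j}\big(\|\nabla F(w_0)\|+4\sigma+2\nu\big)/\mu .$$

These results are proved in Appendices B and C. We now prove the main theorem.

**Proof of Theorem 2.** We start with three deterministic facts about moving averages.

**Lemma 1.** *Whenever (2) holds, every sequence $(x_t)$ satisfies*
$$r_{t+1}\|\bar x_{t+1}\|^2\le r_t\|\bar x_t\|^2-\gamma_t\|\bar x_t\|^2+2\gamma_t\langle\bar x_t,x_t\rangle+2\alpha_t\gamma_t\|x_t\|^2. \tag{4}$$
*Under Assumption 3,*
$$\sum_{t\ge t_0}\gamma_t\|\bar x_t\|^2\le2r_{t_0}\|\bar x_{t_0}\|^2+6\sum_{t\ge t_0}\gamma_t\|x_t\|^2, \tag{5}$$
*and $\bar x_t\to0$ if either $x_t\to0$ or $\sum\alpha_t\|x_t\|<\infty$.*

*Proof.* To get (4), expand $\|(1-\alpha_t)\bar x_t+\alpha_tx_t\|^2$, use $r_{t+1}\le r_t/(1-\alpha_t)$, and bound $1/(1-\alpha_t)$ by $2$ in the last term.

For (5), insert $2\langle\bar x_t,x_t\rangle\le\frac12\|\bar x_t\|^2+2\|x_t\|^2$ and $2\alpha_t\le1$ into (4), and sum.

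Finally, $\bar x_t=\sum_{s<t}\alpha_s\prod_{s<j<t}(1-\alpha_j)\,x_s$. These weights sum to at most one. The weight of $x_s$ is at most $\alpha_s$ and tends to zero as $t\to\infty$. Both limits follow. ∎

Fix a sample path on which the conclusions of Theorem 1 hold. Constants below may depend on this path. Put $G=\sup_t\|\nabla_t\|<\infty$.

*Part (i).* We claim that
$$\liminf_t\,(\|\nabla_t\|+K_t)=0. \tag{6}$$
Suppose instead that $\|\nabla_t\|+K_t\ge2c>0$ for all large $t$, and let $S=\{t:\|\nabla_t\|<c\}$. Then $K_t>c$ for all large $t\in S$. Since $\alpha_tK_t=\frac12\gamma_t\|q_t\|^2$ is summable,
$$\sum_{t\in S}\alpha_t<\infty. \tag{7}$$

Assume (P). Then $\langle u,a_t\rangle\ge\psi(c)-\psi(c)\mathbf 1_S(t)-\delta_t$. By (7) and Lemma 1, the moving averages of the last two terms tend to zero. The moving average of the constant $\psi(c)$ tends to $\psi(c)$. Hence $\liminf\|\bar a_t\|\ge\psi(c)>0$, which contradicts (3) because $\sum\gamma_t=\infty$.

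Now assume (E). From (1),
$$\|\nabla_{t+1}-\nabla_t\|\le L\gamma_t\sqrt{M_t}\,\|q_t\|=L\alpha_t\sqrt{2r_tM_tK_t}=O(\alpha_t). \tag{8}$$
The complement of $S$ is infinite, by (7) and $\sum\alpha_t=\infty$. For $t\in S$, let $t'$ be the next index outside $S$. By (7) and (8), $\|\nabla_{t'}-\nabla_t\|\to0$ as $t\to\infty$. Therefore $\liminf\|\nabla_t\|\ge c$.

For large $t$ this gives $\|\boldsymbol\kappa_t\|\le\sqrt{M_t}/\|\nabla_t\|=O(B_t)$. Since $B_t$ is nondecreasing, $\|\bar{\boldsymbol\kappa}_{t+1}\|=O(B_t)$ as well.

Let $\theta_t=\bar a_t-D_t\bar{\boldsymbol\kappa}_t$. Then $\theta_0=0$, and the identity $a_t=D_t\boldsymbol\kappa_t$ gives
$$\theta_{t+1}=(1-\alpha_t)\theta_t+(D_t-D_{t+1})\bar{\boldsymbol\kappa}_{t+1}.$$
Thus $\theta_t=\bar x_t$, where
$$x_t=\frac{D_t-D_{t+1}}{\alpha_t}\,\bar{\boldsymbol\kappa}_{t+1},\qquad\|x_t\|\le2GL\,r_t\sqrt{M_t}\,\|\bar{\boldsymbol\kappa}_{t+1}\|\,\|q_t\|. \tag{9}$$
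The last expression is $O(r_tB_t^2\|q_t\|)=O(\|q_t\|)$. By (3) and (5), $\sum\gamma_t\|\theta_t\|^2<\infty$. Combining this with the second sum in (3) yields
$$\sum_t\gamma_tD_t^2\|\bar{\boldsymbol\kappa}_t\|^2<\infty .$$
Since $\liminf D_t\ge c^2$, this contradicts (E). The claim (6) is proved.

Along a subsequence realizing (6), we have $\nabla_t\to0$ and $f_t\to\lim_sV_s$. Since $f_s\le V_s$ for every $s$, this limit equals $\limsup_sf_s$.

A convex function on $\mathbb R^d$ with a unique minimizer is coercive, so in that case $w_t$ is bounded. Along the subsequence, $f_t\le\|\nabla_t\|\,\|w_t-w_*\|\to0$. Hence $\limsup f_t=0$, and $w_t\to w_*$.

*Part (ii).* Put $p_t=\psi(\|\nabla_t\|)$. Condition (P) with $\delta_t=0$ gives $0\le\bar p_t\le\|\bar a_t\|$, so $\sum\gamma_t\bar p_t^2<\infty$.

Suppose $\limsup\|\nabla_t\|>2\varepsilon>0$, and let $\eta=\psi(\varepsilon)$. By (6), there are arbitrarily late intervals $I=[s,\tau)$ with $\|\nabla_s\|>2\varepsilon$, $\|\nabla_t\|\ge\varepsilon$ on $I$, and $\|\nabla_\tau\|<\varepsilon$. On each of them,
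$$\varepsilon\le L\sqrt{M_0}\sum_{t\in I}\gamma_t\|q_t\|. \tag{10}$$
We obtain a contradiction by showing that this sum tends to zero as $s\to\infty$.

First let $r_t$ be bounded. The indices $t\in I$ with $\sum_{s\le j<t}\alpha_j\le1$ contribute at most $2\sup_t r_t$ to $\sum_I\gamma_t$. At the remaining indices, $\bar p_t\ge\eta(1-e^{-1})\ge\eta/2$, so these contribute at most $4\eta^{-2}\sum_t\gamma_t\bar p_t^2$. Thus $\sum_I\gamma_t$ is bounded uniformly in $I$. By Cauchy–Schwarz and (3), the sum in (10) tends to zero.

Otherwise $r_t$ is eventually nondecreasing and tends to infinity. Fix a large $t$ and put $P_j=\prod_{t\le l<j}(1-\alpha_l)$ for $j\ge t$. Then $\bar p_j\ge P_j\bar p_t$. Also $2\alpha_jP_j^2\ge P_j^2-P_{j+1}^2$, so $\sum_{j\ge t}\alpha_jP_j^2\ge\frac12$. It follows that
$$r_t\bar p_t^2\le2\sum_{j\ge t}\gamma_j\bar p_j^2\to0 .$$
In particular $\bar p_t\to0$. On late intervals $I$ we therefore have $\bar p_{t+1}-\bar p_t\ge\alpha_t\eta/2$, and hence $\sum_I\alpha_t\le2\bar p_\tau/\eta$. As $K_t$ is bounded,
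$$\sum_{t\in I}\gamma_t\|q_t\|=\sum_{t\in I}\alpha_t\sqrt{2r_tK_t}=O\big(\sqrt{r_\tau}\,\bar p_\tau\big)\to0 .$$
This contradicts (10) and completes the proof. ∎

## 6 Examples

### 6.1 Attack mechanisms

**Omniscient, colluding and mixed attacks.** Corollary 1 places no restriction on $m-1$ of the workers. They may poison their data, run the LIE attack [20], or switch strategies after reading their scores. The remaining worker may be a sign-flip attacker.

**Changing signs.** Take constant $B_t$, $\gamma_t=(t+1)^{-1}$ and $\alpha_t=(t+1)^{-\beta}$, for any $\beta\in(0,1)$. Suppose one worker's effective multiplier always lies in $[-1,1]$. Call round $t$ *settled* if this multiplier was constantly $1$, or constantly $-1$, on some window $[s,t)$ with $\sum_{s\le j<t}\alpha_j\ge1$. In a settled round $|\bar\kappa_{t,i}|\ge1-2/e$, so (E) holds whenever $\sum_{t\text{ settled}}\gamma_t=\infty$. The only informative worker may thus reverse its sign every $\lceil3t^\beta\rceil$ rounds, or be informative only on a suitable set of rounds of density zero.

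**Unbounded messages.** If messages are used as received, an omniscient attacker with a nonzero score can choose $w_{t+1}$ at will. Some control of message size is therefore needed.

**Irregular stepsizes.** The ratio condition in (2) cannot be omitted. Let $d=1$, $m=4$, $B_t=1$ and $g_t=\nabla_t$. Let $F$ be the Huber loss, with $F'(w)=\max\{-1,\min\{w,1\}\}$. Take $\alpha_t=(t+4)^{-2/3}$. Take $\gamma_t=(t+4)^{-1}$ when $4\mid t$, and $\gamma_t=(t+4)^{-2}$ otherwise. This schedule satisfies the stepsize conditions of [1] and all other parts of Assumption 3.

Worker 1 sends $\nabla_t$, so (P) holds. The other three send $-\nabla_t$ when $4\mid t$ and $\nabla_t$ otherwise. As long as $w_t\ge1$, the scores follow sequences that do not depend on $w_0$.

These sequences satisfy $q_{t,1}\to1$ and $q_{t,i}\to\frac12$ for $i>1$. To see the second limit, write the periodic input as $y_{t,i}=\frac12+A_{t+1}-A_t$ with $A_t$ bounded. Then $v_t=q_{t,i}-\frac12-\alpha_tA_t$ obeys
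$$v_{t+1}=(1-\alpha_t)v_t-\alpha_t^2A_t+(\alpha_t-\alpha_{t+1})A_{t+1}=(1-\alpha_t)v_t+o(\alpha_t),$$
so $v_t\to0$.

The increments of $w_t$ are therefore $(\frac12+o(1))\gamma_t$ when $4\mid t$, and are absolutely summable over the other rounds. Their partial sums are bounded below and tend to infinity. For large $w_0$, the iterates stay above $1$ and $w_t\to\infty$.

### 6.2 Discussion

By Corollary 2(b), a uniformly random iterate has expected gradient norm at most $\varepsilon$ when
$$T=\max\Big\{2,\Big\lceil\frac{160\,mU}{k\varepsilon^2}\Big\rceil\Big\},\qquad b=\Big\lceil\frac{16\sigma^2}{\varepsilon^2}\Big\rceil .$$
For fixed problem parameters, this is $O(\varepsilon^{-2})$ rounds and $O(\varepsilon^{-4})$ stochastic gradients. Both exponents are optimal. In sufficiently high dimension, and without attackers, every algorithm needs $\Omega(L\Delta\varepsilon^{-2})$ query points [21] and $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ stochastic gradients [22]. For strongly convex losses, part (c) gives error $O(N^{-1/2})$ with $N$ samples per machine and $O(\log N)$ rounds.

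No fixed schedule allowed in [1] attains this round complexity. Take $F'(w)=\min\{2\varepsilon,L\max\{w,0\}\}$ with $\varepsilon^2\le L\Delta/4$, exact gradients, honest workers, and normalization. All scores lie in $[0,2\varepsilon]$, so a round lowers the loss by at most $4m\varepsilon^2\gamma_t$. Reaching $|F'|\le\varepsilon$ requires a decrease of at least $\Delta/2$, and hence $\sum_{t<T}\gamma_t\ge\Delta/(8m\varepsilon^2)$. If $\sum\gamma_t^2<\infty$, Cauchy–Schwarz forces $T=\Omega(\varepsilon^{-4})$.

As in [1], the auxiliary gradient is unbiased, so the server could in principle train alone. That would take order $\varepsilon^{-4}$ auxiliary samples in the worst case. Corollary 2(b) uses one auxiliary sample per round. A single pass over $O(\varepsilon^{-2})$ samples thus suffices, and only their largest directional variance enters the bound.

Our bounds do not improve with the number of workers at a fixed ratio $k/m$, and they do not treat heterogeneous data. The bounds of [11] do both, at the price of an error floor. Our theorems also do not cover the exact implementation tested in [1], which normalizes the auxiliary gradient and reuses a fixed auxiliary set. Both choices can violate Assumption 2.

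## 7 Conclusion

With bounded messages and a regular stepsize ratio, ByGARS++ is stable under every attack that cannot see the current auxiliary sample. It converges under weak conditions on the information in the messages, and for time-varying multiplicative attacks our condition is exact. Making the scores the slow variable gives optimal dependence on the accuracy. It remains open whether the same potential can handle the multi-step ByGARS algorithm or delayed messages.

## References

[1] J. Regatti, H. Chen, A. Gupta. ByGARS: Byzantine SGD with arbitrary number of attackers. arXiv:2006.13421, 2020.

[2] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.

[3] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

[4] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

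[5] R. Dorfman, N. Yehya, K. Y. Levy. Dynamic Byzantine-robust learning: Adapting to switching Byzantine workers. ICML, 2024.

[6] S. Ganesh, A. Reiffers-Masson, G. Thoppe. Online learning with adversaries: A differential-inclusion analysis. IEEE CDC, 2023.

[7] A. K. Paul, N. Roy, N. Talagani, S. Ganesh, G. Thoppe, A. Reiffers-Masson. Adversary-robust learning from fully asynchronous directional derivative estimates. arXiv:2605.09337, 2026.

[8] C. Xie, S. Koyejo, I. Gupta. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. ICML, 2019.

[9] X. Cao, M. Fang, J. Liu, N. Z. Gong. FLTrust: Byzantine-robust federated learning via trust bootstrapping. NDSS, 2021.

[10] W. Liu, T. Huang, P. Zhang, Z. Ke, M. Min, P. Zhao. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352.

[11] G. Molodtsov, D. Medyakov, et al. Bant: Byzantine antidote via trial function and trust scores. arXiv:2505.07614, 2025.

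[12] C. Park, N. Lee. SignSGD with federated defense: Harnessing adversarial attacks through gradient sign decoding. arXiv:2402.01340, 2024.

[13] P. C. Parks. Liapunov redesign of model reference adaptive control systems. IEEE Transactions on Automatic Control, 1966.

[14] P. A. Ioannou, P. V. Kokotović. Instability analysis and improvement of robustness of adaptive control. Automatica, 1984.

[15] Z. Zhuang, A. Cutkosky, F. Orabona. Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. ICML, 2019.

[16] Y.-C. Chu, W. Gao, Y. Ye, M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.

[17] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

[18] D. P. Bertsekas, J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. SIAM Journal on Optimization, 2000.

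[19] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[20] G. Baruch, M. Baruch, Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. NeurIPS, 2019.

[21] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[22] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

## Appendix A. Proof of Theorem 1

We use the Robbins–Siegmund theorem [17] in the following form. Let $X_t,Y_t,Z_t,\beta_t$ be nonnegative and adapted, with
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+\beta_t)X_t-Y_t+Z_t .$$
If $\sum(\beta_t+Z_t)<\infty$ almost surely, then almost surely $X_t$ has a finite limit and $\sum Y_t<\infty$.

Since $H_t$ is $\mathcal G_t$-measurable, Assumption 2 gives
$$\mathbb E[y_t\mid\mathcal G_t]=H_t\nabla_t,\qquad\mathbb E[\|y_t\|^2\mid\mathcal G_t]\le M_t(\nu^2+2Lf_t). \tag{11}$$
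Induction using smoothness and (11) shows that $f_t$ and $\|q_t\|^2$ are integrable.

Let $t\ge t_0$. Smoothness and $2LM_t\gamma_t\le1$ give
$$\big|f_{t+1}-f_t+\gamma_t\langle q_t,H_t\nabla_t\rangle\big|\le\tfrac L2\gamma_t^2M_t\|q_t\|^2\le\tfrac14\gamma_t\|q_t\|^2. \tag{12}$$
Inequality (4), applied to $x_t=y_t$, gives
$$K_{t+1}\le K_t-\tfrac12\gamma_t\|q_t\|^2+\gamma_t\langle q_t,y_t\rangle+\alpha_t\gamma_t\|y_t\|^2 .$$
Add the two upper bounds and condition first on $\mathcal G_t$, then on $\mathcal F_t$. The inner products cancel by (11), leaving
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\tfrac14\gamma_t\|q_t\|^2+\alpha_t\gamma_tM_t(\nu^2+2LV_t). \tag{13}$$
Since $\sum\alpha_t\gamma_tM_t<\infty$, the Robbins–Siegmund theorem shows that $V_t$ converges and $\sum\gamma_t\|q_t\|^2<\infty$. The boundedness claims follow from $D_t\le2Lf_t\le2LV_t$.

Next, $n_t=y_t-a_t$ is a martingale difference sequence with $\mathbb E[\|n_t\|^2\mid\mathcal F_t]\le M_t(\nu^2+2Lf_t)$. By (4),
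$$\mathbb E\big[r_{t+1}\|\bar n_{t+1}\|^2\mid\mathcal F_t\big]\le r_t\|\bar n_t\|^2-\gamma_t\|\bar n_t\|^2+2\alpha_t\gamma_tM_t(\nu^2+2Lf_t).$$
The last term is almost surely summable because $f_t$ is bounded. Hence $\sum\gamma_t\|\bar n_t\|^2<\infty$ almost surely. Since $\bar a_t=q_t-\bar n_t$, this proves (3). ∎

## Appendix B. Proof of Theorem 3

All implied constants here are independent of $t$ and $\Delta$. The process is deterministic, and Assumption 2 holds with $\nu=0$. Iterating (13) gives
$$\sup_tV_t=O(\Delta),\qquad\sum_t\gamma_t\|q_t\|^2=O(\Delta).$$
Thus $D_t=O(\Delta)$. For small $\Delta$, every message has norm at most $B_0$, so clipping has no effect. It follows that $y_t=a_t=D_t\boldsymbol\kappa_t$, that $q_t=\bar a_t$, and that $\sup_t\|q_t\|=O(\Delta)$.

Now suppose $\sum\gamma_t\|\bar{\boldsymbol\kappa}_t\|^2<\infty$. In (9) we have $G=O(\sqrt\Delta)$, while $\bar{\boldsymbol\kappa}_t$ and $r_tB_t\le r_tB_t^2/B_0$ are bounded. So $\|x_t\|=O(\sqrt\Delta\,\|q_t\|)$, and (5) gives $\sum\gamma_t\|\theta_t\|^2=O(\Delta^2)$. Since $q_t=\theta_t+D_t\bar{\boldsymbol\kappa}_t$, the earlier estimate improves to
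$$\sum_t\gamma_t\|q_t\|^2=O(\Delta^2).$$

The score update gives
$$\gamma_t\langle q_t,y_t\rangle=r_t\langle q_t,q_{t+1}-q_t\rangle+\gamma_t\|q_t\|^2\le\tfrac{r_t}2\big(\|q_{t+1}\|^2-\|q_t\|^2\big)+\gamma_t\|q_t\|^2 .$$
Combine this with the lower bound on $f_{t+1}$ in (12), and sum by parts using that $r_t$ is nonincreasing. For every $T$,
$$\Delta-f_T\le\tfrac{r_0}2\sup_t\|q_t\|^2+\tfrac54\sum_t\gamma_t\|q_t\|^2=O(\Delta^2).$$
For small $\Delta>0$, this keeps $f_T$ bounded away from zero.

If the series diverges instead, then (E) holds, and Theorem 2(i) gives $w_t\to w_*$ for strongly convex $F$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 2

**Theorem 4.** Write $M=mB^2$. The stepsizes satisfy (2) from $t=0$, which is all that (13) needs from them. With $U_t=\nu^2+2L\,\mathbb EV_t$, inequality (13) gives $U_{t+1}\le(1+1/T)U_t$. Hence $U_t\le eU$ for $t\le T$. As $r_t=T/(2LM)$,
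$$\mathbb E\|q_t\|^2\le2eMU/T,\qquad\mathbb E\|n_t\|^2\le eMU .$$
The score update reads $y_t=T(q_{t+1}-q_t)+q_t$, so
$$\frac1T\sum_{t<T}a_t=q_T+\frac1T\sum_{t<T}q_t-\frac1T\sum_{t<T}n_t .$$
The $n_t$ are orthogonal in $L^2$. By Minkowski's inequality, the right side has $L^2$ norm at most $(2\sqrt2+1)\sqrt{eMU/T}$. Finally, $(2\sqrt2+1)^2e<40$. ∎

**Corollary 2.** By Theorem 4, every fixed unit vector $u$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\langle u,a_t\rangle\le B\sqrt{40\,mU/T}. \tag{14}$$

(a) Take $u$ proportional to $(\kappa_i\mathbf 1_{i\in J})_i$. Then $\langle u,a_t\rangle=(\sum_{i\in J}\kappa_i^2)^{1/2}D_t$, and (14) gives the claim.

(b) For every vector $v$, with the convention $v/\|v\|=0$ at $v=0$,
$$\langle v/\|v\|,\nabla_t\rangle\ge\|v\|-\|v-\nabla_t\|\ge\|\nabla_t\|-2\|v-\nabla_t\| .$$
Apply this to $v=z_{t,i}/\kappa_i$, and take $u_i=\operatorname{sign}(\kappa_i)/\sqrt k$ on $J$ and $u_i=0$ elsewhere. Then $\mathbb E\langle u,a_t\rangle\ge\sqrt k\,(\mathbb E\|\nabla_t\|-2\sigma/\sqrt b)$. Now use (14) with $B=1$.

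(c) Let $R_j=\mathbb E\|\nabla F(w^{(j)})\|$. Conditionally on the start of stage $j$, strong convexity bounds that stage's value of $U$ by $4^{-j}\nu^2+(L/\mu)\|\nabla F(w^{(j-1)})\|^2$. Part (b), the choice of $T$, and $\mu\le L$ give
$$R_j\le\tfrac14R_{j-1}+(2\sigma+\nu)2^{-j}.$$
By induction, $R_j\le2^{-j}(R_0+4\sigma+2\nu)$. Conclude with $\|w-w_*\|\le\|\nabla F(w)\|/\mu$. ∎

## Appendix D. Stationary multiplicative attacks with irregular stepsizes

When all workers follow the model of [1], and the stochastic gradients have bounded second moments, neither clipping nor the ratio condition is needed.

**Proposition 1.** *Let Assumption 1 hold and let messages be used as received. Suppose that, for a fixed $\boldsymbol\kappa\ne0$ and a constant $M$,*
$$\mathbb E[H_t\mid\mathcal F_t]=\boldsymbol\kappa\nabla_t^T,\quad\mathbb E[\|H_t\|_F^2\mid\mathcal F_t]\le M,\quad\mathbb E[g_t\mid\mathcal G_t]=\nabla_t,\quad\mathbb E[\|g_t\|^2\mid\mathcal G_t]\le M .$$
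*Suppose also that $\alpha_t\in(0,1]$, $\sum\alpha_t=\sum\gamma_t=\infty$, $\sum(\alpha_t^2+\gamma_t^2)<\infty$, and $\rho:=\sup_t r_t<\infty$. Then almost surely $F(w_t)$ converges and $\liminf\|\nabla_t\|=0$. If $F$ is convex with a unique minimizer $w_*$, then $w_t\to w_*$ almost surely.*

*Proof.* We have $\mathbb E[\|y_t\|^2\mid\mathcal F_t]\le M^2$, so $\mathbb E\|q_t\|^2\le M^2$ by convexity. Let $s_t=\langle\boldsymbol\kappa,q_t\rangle$, with positive and negative parts $s_t^\pm\ge0$. Then
$$\mathbb E[s_{t+1}-s_t\mid\mathcal F_t]=\alpha_t(\|\boldsymbol\kappa\|^2D_t-s_t),\qquad\mathbb E[f_{t+1}\mid\mathcal F_t]\le f_t-\gamma_ts_tD_t+\tfrac L2M\gamma_t^2\|q_t\|^2 .$$
Put $W_t=f_t+\rho(s_t^-)^2/(2\|\boldsymbol\kappa\|^2)$. The inequality $((s+v)^-)^2\le(s^-)^2-2s^-v+v^2$, together with $\gamma_t\le\rho\alpha_t$, gives
$$\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t-\gamma_ts_t^+D_t+C(\alpha_t^2+\gamma_t^2)(1+\|q_t\|^2)$$
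for a constant $C$. The last term has summable expectation. By the Robbins–Siegmund theorem, $W_t$ converges and $\sum\gamma_ts_t^+D_t<\infty$ almost surely.

With $n_t=y_t-D_t\boldsymbol\kappa$, we also have $\mathbb E[\|\bar n_{t+1}\|^2\mid\mathcal F_t]\le(1-\alpha_t)\|\bar n_t\|^2+M^2\alpha_t^2$. The same theorem and $\sum\alpha_t=\infty$ give $\bar n_t\to0$. Therefore $s_t=\|\boldsymbol\kappa\|^2\bar D_t+o(1)$, so $s_t^-\to0$ and $f_t$ converges.

If $\liminf D_t>0$, then $\liminf s_t>0$, which contradicts $\sum\gamma_ts_t^+D_t<\infty$. The convex case follows as in Theorem 2(i). ∎
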